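# Saturation of Regularized Solutions When the Data Points Can Be Chosen

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $u_{n\alpha}$ be the Tikhonov regularized solution of a periodic first-kind convolution equation, computed from $n$ noisy point values. Suppose the singular values are of order $|j|^{-p}$, $p>1/2$, except on a set $Z$ of frequencies, where they vanish. The known convergence rates saturate at a fixed smoothness. We construct sets $Z$ of arbitrarily small density for which repeated observations at equally spaced points give $u_{n\alpha}$ the minimax rate at every higher smoothness. If $Z$ has density zero, no nonrandom choice of points, weights and parameter does this at any higher smoothness. For sets with $O(N^\theta)$ elements in $[-N,N]$, we find the best possible exponent of convergence in the solution norm and the prediction norm, over an explicit range of smoothness.

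## 1. Introduction

We study the equation

$$\mathscr Ku(x)=\int_0^1K(x-t)u(t)\,dt=f(x),$$

with $K$ real and of period 1, given observations $d_i=f(x_i)+\varepsilon_i$, $i=1,\dots,n$. Let $W$ be $L^2[0,1]$ or a periodic Sobolev space. The regularized solution $u_{n\alpha}$ minimizes

$$\frac1n\sum_{i=1}^n(\mathscr Ku(x_i)-d_i)^2+\alpha\|u\|_W^2. \tag{1.1}$$

It approximates $\mathscr K^\dagger f$, the solution of least $W$-norm.

Put $\phi_j(x)=e^{2\pi ijx}$ and $q_j=|\hat K_j|^2/\|\phi_j\|_W^2$, and let $\mathscr Q$ be the operator with kernel $Q(x,y)=\sum q_j\phi_j(x-y)$. The missing frequencies and their counting function are

$$Z=\{j\in\mathbb Z:q_j=0\},\qquad z(N)=\#(Z\cap[-N,N]).$$

Following Lukas [9], let $H_\mu$ consist of the functions whose Fourier coefficients vanish on $Z$ and satisfy

$$\|f\|_\mu^2=\sum_{j\notin Z}q_j^{-\mu}|\hat f_j|^2<\infty,$$

and set $\|u\|_{W_\mu}=\|\mathscr Ku\|_\mu$. The error $\|u_{n\alpha}-\mathscr K^\dagger f\|_{W_\mu}$ is the error in $W$ if $\mu=1$, and the $L^2$ prediction error if $\mu=0$. Norms and inner products of functions without a subscript refer to $L^2[0,1]$.

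Suppose the nonzero eigenvalues of $\mathscr Q$ are of order $i^{-2p}$, and write

$$\rho(s)=\frac{2p(s-\mu)}{2ps+1}.$$

Under a quadrature assumption on the points, and for a range of $\mu$, Lukas [9] obtains the expected squared error $O(n^{-\rho(s)})$ for $f\in H_s$, $s\le\mu+2$. For nonzero $f$ and $s\ge\mu+2$, he shows that the best order stays at $n^{-\rho(\mu+2)}$. This is called saturation. His theory covers general kernels and allows a null space. However, it requires $\alpha$ to be large compared with a power of the quadrature error, so that (1.1) is a small perturbation of a continuous problem.

We ask how far the rate can be improved when the points and $\alpha$ are unrestricted. The decay of the eigenvalues does not decide this. Removing an arbitrarily small proportion of the frequencies can eliminate saturation, and we prove lower bounds showing how many must be removed.

Convergence rates for (1.1) were also obtained by Wahba [17], Rice and Rosenblatt [13] and Cox [2]. For saturation with deterministic noise, see [5] and [12]. Li, Zhang and Lin [7] prove saturation for $\mu=0$ and general Hölder continuous kernels, with points drawn independently from a fixed distribution; a vector-valued version is in [10]. Saturation for exact data is studied by Long, Peng and Wu [8] and, for Sobolev kernels, by Wenzel [18]. Designs for smoothing splines under other criteria are considered in [3]. In the convolution setting, our lower bounds go beyond those of [7] and [9] by allowing arbitrary points and weights. Our example shows that, under the kernel hypotheses of those papers, such an extension is false in general.

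Several ideas used below have precedents. Regularization by coarse discretization is classical [11], and averaging data on a coarser grid is analyzed in [4]. That zeros of a Fourier transform near a lattice raise the order of approximation is the principle of Strang and Fix [15]; see also [1]. Rvachev's infinitely smooth function [14] has such zeros for a whole sequence of nested lattices. We need a kernel of finite smoothness, and we use nonnested lattices to control the variance. The dimension counts in Sections 4 and 5 are in the spirit of Landau [6].

For the lower bounds we replace (1.1) by

$$\sum_{i=1}^nw_i(\mathscr Ku(x_i)-d_i)^2+\|u\|_W^2,\qquad w_i>0, \tag{1.2}$$

which is equivalent to (1.1) when $w_i=1/(n\alpha)$. A *scheme* is a nonrandom choice of points and weights. Points may be repeated. Let $w=\sum w_i\delta_{x_i}$, and write $T\mathbf d=\mathscr Ku$ for the minimizer $u$. We extend $T$ linearly to complex data. Since $\mathscr K$ maps $N(\mathscr K)^\perp\subset W$ isometrically onto $H_1$,

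$$(T\mathbf d,v)_1+\int T\mathbf d\;\bar v\,dw=\sum_iw_id_i\overline{v(x_i)},\qquad v\in H_1. \tag{1.3}$$

Let $Sf=T(f(x_1),\dots,f(x_n))$. Denote by $B$ the norm of $I-S:H_s\to H_\mu$, and by $V/n$ the squared Hilbert–Schmidt norm of $T:\mathbb C^n\to H_\mu$. For uncorrelated errors of mean zero and variance $\sigma^2$,

$$E\|u-\mathscr K^\dagger f\|_{W_\mu}^2=\|f-Sf\|_\mu^2+\frac{\sigma^2}{n}V. \tag{1.4}$$

The supremum of (1.4) over $\|f\|_s\le1$ is $B^2+\sigma^2V/n$.

Section 3 contains the construction and the upper bounds. In Section 4 we show that a small bias forces $w$ to be large on a substantial set. In Section 5 we show that this forces a large variance.

## 2. Main Results

Write $\langle j\rangle=\max\{1,|j|\}$ and $b=1+2p\mu$. The following hold throughout.

**Assumptions.**

2.1. $E\varepsilon_i=0$ and $E\varepsilon_i\varepsilon_j=\sigma^2\delta_{ij}$, with $\sigma>0$ fixed.

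2.2. There are $p>1/2$ and $a_1,a_2>0$ such that $a_1\langle j\rangle^{-2p}\le q_j\le a_2\langle j\rangle^{-2p}$ for all $j\notin Z$.

2.3. $0\le\mu<2-1/(2p)$, that is, $b<4p$.

The last assumption gives $Q(x,\cdot)\in H_\mu$, so that (1.4) is finite. The constants implied by $\lesssim$, $\gtrsim$ and $\approx$ never depend on $n$ or on the scheme, and rates refer to large $n$.

Define

$$R_n(s)=\inf_{x_1,\dots,x_n}\ \inf_{\alpha>0}\ \sup_{\|f\|_s\le1}E\|u_{n\alpha}-\mathscr K^\dagger f\|_{W_\mu}^2.$$

Let $R_n^*(s)\le R_n(s)$ be the corresponding infimum over all schemes (1.2).

**THEOREM 2.1.** *Given $p>1/2$ and $0<\delta\le1/2$, there is a symmetric set $Z$, with $z(N)\le\delta N$ for all $N\ge1$, such that for every kernel satisfying Assumption 2.2 with this $Z$, every $\mu$ satisfying Assumption 2.3, and every $s\ge\mu+2$,*

$$R_n(s)\approx n^{-\rho(s)}.$$

*The rate is attained by sharing the observations as equally as possible among $m\approx n^{1/(2ps+1)}$ equally spaced points, for suitable $m$, and taking $\alpha$ sufficiently small. For independent normal errors, no choice of points and estimator has a smaller order of maximum error.*

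*If instead $\delta:[1,\infty)\to(0,1]$ is any nonincreasing slowly varying function, there is a symmetric $Z$ with $z(N)\le N\delta(N)$ such that, for the same kernels, $\mu$ and $s$,*

$$R_n(s)\lesssim\delta(n)^{-2p(s-2)}n^{-\rho(s)}. \tag{2.1}$$

*Proof.* For the upper bounds, use Theorem 3.2 with $m\approx n^{1/(2ps+1)}$. A constant function satisfies (3.3) with $\theta=1$. A monotone slowly varying function satisfies it with every $\theta<1$.

For the lower bound, consider the functions $\sigma n^{-1/2}\sum\pm\cos2\pi jx$, summed over $j\in(N,2N]\setminus Z$. There are at least $N/2$ terms. These functions lie in the unit ball of $H_s$ when $N$ is a small multiple of $n^{1/(2ps+1)}$. For normal errors and any points, changing one sign gives Kullback–Leibler divergence at most 2. Assouad's lemma [16, Theorem 2.12] then bounds the maximum expected number of wrongly estimated signs below by a multiple of $N$. The maximum error is therefore $\gtrsim N^b/n\approx n^{-\rho(s)}$. This also bounds $R_n(s)$, because (1.4) involves only two moments of the errors. □

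The eigenvalues in this example satisfy the assumption of [9]. If $p>3/4$, the points also satisfy its quadrature assumption, with error $k_n\lesssim m^{-\gamma}+m/n$ for $1/2<\gamma<p-1/4$, by [9, Theorem 2.5]. Hence the restriction on $\alpha$ cannot be dropped from the saturation result of [9].

The next theorem shows that positive upper density is necessary in the first part of Theorem 2.1. By (2.1), the divergence it asserts can be arbitrarily slow.

**THEOREM 2.2.** *If $z(N)=o(N)$ and $s>\mu+2$, then $n^{\rho(s)}R_n^*(s)\to\infty$.*

*Proof.* By Theorems 4.2 and 5.1, there is $c>0$ with the following property. For every $A>0$ and all large $N$, each scheme satisfies $B>AN^{-p(s-\mu)}$ or $V\ge cN^b$. Taking $N=\lceil(A^2n)^{1/(2ps+1)}\rceil$ gives

$$\liminf n^{\rho(s)}R_n^*(s)\ge\min\{1,c\sigma^2\}A^{2b/(2ps+1)}.$$

Now let $A\to\infty$. □

For thinner sets there is a loss in the exponent.

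**THEOREM 2.3.** *Suppose that $\mu=0$ or $\mu>1/(2p)$. Let $s\ge\mu+2$ and $0\le\theta<1$, and put*

$$s_\theta=\max\{\mu+2,\ 2+\theta(s-2)\}.$$

(a) *If $z(N)\lesssim N^\theta$, then $R_n^*(s)\gtrsim n^{-\rho(s_\theta)-\varepsilon}$ for every $\varepsilon>0$.*

(b) *There is a symmetric $Z$, depending only on $p$ and $\theta$, with $z(N)\le N^\theta$, such that $R_n(s)\lesssim n^{-\rho(s_\theta)}$ whenever $\theta(s-2)\le\mu$ or*

$$2p(1-\theta)(s-2)<4p-\max\{2,b\}. \tag{2.2}$$

*Proof.* (a) By Theorems 4.3 and 5.1, each scheme satisfies $B>N^{-p(s_\theta-\mu)-\eta}$ or $V\gtrsim N^b$ when $N$ is large. Take $\eta=\varepsilon/2$ and $N=\lceil n^{1/(2ps_\theta+1)}\rceil$.

(b) If $\theta(s-2)\le\mu$, Theorem 3.1 applies to any $Z$. Otherwise $\theta>0$, and Theorem 3.2 with $\delta(t)=t^{\theta-1}$ gives $B^2\lesssim m^{-2p(s_\theta-\mu)}$ and $V\lesssim m^b$. Take $m\approx n^{1/(2ps_\theta+1)}$. □

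Theorem 2.3 includes $\mu=0$ and $\mu=1$ for every $p>1/2$. Its two exponents agree for all $\theta$ if $\mu=0$ and $s<4-1/p$, or if $\mu>1/(2p)$ and $s\le4-1/(2p)$. For any $s$, they agree when $\theta$ is close enough to 1. We do not determine the best exponent when both conditions in (b) fail, or when $0<\mu\le1/(2p)$.

As an illustration, take $W=L^2$, $p=1$, $\mu=1$ and $s=7/2$. The best exponent equals the saturation value $4/7$ for all $\theta\le2/3$. For $\theta>2/3$ it is $(2+3\theta)/(5+3\theta)$, which rises to the minimax value $5/8$.

When only finitely many frequencies are missing, the lower bound holds for each solution separately, even if the scheme is chosen with knowledge of that solution.

**THEOREM 2.4.** *If $Z$ is finite and $0\ne f\in H_2$, then the infimum of (1.4) over all schemes is $\gtrsim n^{-\rho(\mu+2)}$, with a constant depending on $f$.*

*Proof.* By Theorems 4.1 and 5.1, each scheme satisfies $\|f-Sf\|_\mu\gtrsim N^{-2p}$ or $V\gtrsim N^b$. Take $N=\lceil n^{1/(4p+b)}\rceil$. □

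## 3. Estimates for Equally Spaced Points

In this section $s\ge\mu+2$, and we use (1.1) with the points $i/m$, $i=1,\dots,m$. Represent the residues modulo $m$ by $-m/2<r\le m/2$, and put $\bar q_r=\sum_{k\equiv r}q_k$. A primed sum runs over $k\equiv r$, $k\ne r$. Two cases are needed.

(i) $m=n$ and $\alpha>0$.

(ii) $m\le n$, every point is used $\lfloor n/m\rfloor$ or $\lceil n/m\rceil$ times, every $\bar q_r$ is positive, and $\alpha=0$.

Case (ii) is understood as a limit. The matrix $[Q(i/m,i'/m)]$ has eigenvalues $m\bar q_r>0$. Hence, as $\alpha\downarrow0$, $T\mathbf d$ tends to the interpolant of least $H_1$-norm of the averages of the data at the $m$ points, and $B$ and $V$ converge. Upper bounds for the limit therefore hold, up to a factor 2, for all sufficiently small $\alpha>0$.

**LEMMA 3.1.** *Let $A_r=(\bar q_r+\alpha)^{-2}\sum_{k\equiv r}q_k^{2-\mu}$. Let $\Delta_r=0$ for $r\in Z$, and otherwise*

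$$\Delta_r=q_r^{s-2-\mu}\Big(\alpha+{\sum}'q_k\Big)^2+q_r^{s-2}{\sum}'q_k^{2-\mu}.$$

*In both cases,*

$$V\le2\sum_rA_r,\qquad B^2\lesssim m^{-2p(s-\mu)}+\max_r\Big(\Delta_r+A_r{\sum}'q_k^s\Big). \tag{3.1}$$

*Proof.* Let $\tilde d_r$ be the $r$th discrete Fourier coefficient of the $m$ averages, normalized by $1/m$. Then

$$\widehat{T\mathbf d}_k=\frac{q_k\tilde d_r}{\bar q_r+\alpha},\qquad k\equiv r. \tag{3.2}$$

In case (i) this is checked by substitution in (1.3). In case (ii), the function defined by (3.2) interpolates the averages and is a combination of the $Q(i/m,\cdot)$, so it has least norm. The averages are uncorrelated, with variances at most $2m\sigma^2/n$. Thus $\tilde d_r$ has variance at most $2\sigma^2/n$, which gives the bound on $V$.

For exact data, $\tilde d_r=\sum_{k\equiv r}\hat f_k$. Therefore $I-S$ acts separately on the residue classes, and these are orthogonal in every $H_\mu$. Let $f=\hat f_r\phi_r+f'$ have frequencies in one class, with $\|f\|_s\le1$. By (3.2), the squared error of the first term is at most $\Delta_r$. All frequencies of $f'$ satisfy $|k|\ge m/2$, so $\|f'\|_\mu^2\lesssim m^{-2p(s-\mu)}$. Finally, $\|Sf'\|_\mu^2\le A_r\sum'q_k^s$ by the Cauchy–Schwarz inequality. □

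We first recover the rate of [9], for the full range of Assumption 2.3.

**THEOREM 3.1.** *For every $Z$ and $s\ge\mu+2$, $R_n(s)\lesssim n^{-\rho(\mu+2)}$.*

*Proof.* Use case (i) with $\alpha=n^{-2p/(4p+b)}$. Then

$$\sum_rA_r\le\sum_k\frac{q_k^{2-\mu}}{(q_k+\alpha)^2}\lesssim\alpha^{-b/(2p)}=n\alpha^2.$$

Since $2p(2-\mu)>1$, (3.1) gives $B^2\lesssim\alpha^2+n^{-1}\lesssim\alpha^2=n^{-\rho(\mu+2)}$. □

To reduce $\Delta_r$, we remove the aliases $r+lm$ of the low frequencies. This has to be done for a whole sequence of moduli $m$. If one modulus divided the next, some residue classes of the larger would retain only very high frequencies, and their $A_r$ could be large. The next lemma avoids this.

Let $\delta:[1,\infty)\to(0,1]$ be nonincreasing, and suppose that for some $0<\theta\le1$,

$$\delta(lt)\gtrsim l^{\theta-1}\delta(t),\qquad l,t\ge1. \tag{3.3}$$

Put $\kappa=4p+4$.

**LEMMA 3.2.** *There are integers $m_a\in[100^a,2\cdot100^a)$, $a\ge1$, and a symmetric set $Z$ with $z(N)\le N\delta(N)$, such that the following hold uniformly for $m=m_a$.*

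(a) *If $r\notin Z$ and $r+lm\notin Z$, where $l\ne0$, then*

$$\langle r\rangle\gtrsim m\,\delta(|l|m)(1+\ln|l|)^{-\kappa}.$$

(b) *Every residue class $r$ has an element outside $Z$. If $k_r$ is one of least absolute value and $L_r=1+|k_r|/m$, then $\sum_rL_r^{4p}\lesssim m$.*

*Proof.* Let $0<c_0\le1/4$ be a small constant, and put $e_i=c_0i^{-\kappa}$.

*The moduli.* We choose $m_a$ inductively so that, for each $1\le i<a$ with $e_im_{a-i}\ge1$,

$$\operatorname{dist}(dm_a,\ m_{a-i}\mathbb Z)>2e_im_{a-i},\qquad d=1,\dots,8i^2. \tag{3.4}$$

Fix $i$ and $d$, and write $m'=m_{a-i}$. The condition excludes at most $4e_im'+d\le5de_im'$ residues modulo $m'$. It therefore excludes a proportion at most $10de_i$ of the integers in $[100^a,2\cdot100^a)$. The total proportion excluded is at most $640c_0\sum i^{4-\kappa}$, which is less than 1 for small $c_0$.

*The set.* For $l\ne0$, the block of level $a$ with center $lm_a$ consists of the integers $j+lm_a$ with

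$$\langle j\rangle\le c_0m_a\delta(|l|m_a)(1+\ln|l|)^{-\kappa}. \tag{3.5}$$

Let $E_a$ be the union of the blocks of level $a$. Declare $k\in Z$ if and only if $k=j+lm_a$ for some $a$, some $l\ne0$, and some $j\notin Z$ satisfying (3.5). Since $|j|\le m_a/4<|k|$, this defines a symmetric set by induction on $|k|$. Property (a) is immediate.

For $X\ge2$, a block of level $a$ that meets $[X,3X]$ has its center in $[X/2,4X]$. There are at most $4X/m_a$ such blocks. For each of them, the right side of (3.5) is at most $m_a\varphi_a(X)$, where

$$\varphi_a(X)=c_0\delta(X/2)\Big(1+\ln^+\frac{X}{2m_a}\Big)^{-\kappa}.$$

At most $3h$ integers satisfy $\langle j\rangle\le h$, and the $m_a$ grow geometrically. Hence, with an absolute constant $C$,

$$\#(E_a\cap[X,3X])\le12X\varphi_a(X),\qquad\sum_{m_a\le4X}\varphi_a(X)\le Cc_0\delta(X/2). \tag{3.6}$$

The set $Z$ has no element with $|k|<75$. Summing (3.6) over $X=3^{-i}N\ge2$ and using (3.3), we get $z(N)\lesssim c_0N\delta(N)$. Thus $z(N)\le N\delta(N)$ for small $c_0$.

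*Proof of (b).* Fix $m=m_a$ and an integer $L\ge1$, and put $X=Lm$. Suppose that every element of class $r$ with absolute value at most $3X$ lies in $Z$. Then $r\in Z$, and the $L$ numbers

$$r+lm,\qquad L<l\le2L, \tag{3.7}$$

lie in $Z\cap[X,3X]$. Because $r\in Z$, none of them was placed in $Z$ by level $a$. So each lies in some $E_{a'}$ with $a'\ne a$.

The number of them covered by levels $a'>a$ is at most

$$\sum_{a'>a,\ m_{a'}\le4X}\frac{4X}{m_{a'}}\Big(1+\frac{2m_{a'}\varphi_{a'}(X)}m\Big)\le\frac{8L}{99}+8Cc_0L\le\frac L4,$$

for small $c_0$.

For $a'=a-i$ we have $X/(2m_{a'})\ge100^i/4$, so $\varphi_{a'}(X)\le e_i$. If $e_im_{a'}<1$, then $E_{a'}$ does not meet $[X,3X]$. Otherwise (3.4) shows that two of the numbers (3.7) in $E_{a'}$ have indices $l$ differing by more than $8i^2$. Level $a-i$ thus covers at most $1+L/(8i^2)$ of them. Together, the levels with $i\le L/4$ cover fewer than $L/2$.

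It follows that one of the numbers (3.7) lies in $E_{a-i}$ for some $i>L/4$. Different classes give different numbers. By (3.6), the number of classes under consideration is at most

$$12Lm\sum_{i>L/4}e_i\lesssim mL^{2-\kappa}=mL^{-4p-2}.$$

For fixed $m$ this is less than 1 when $L$ is large, so every $k_r$ exists. Summing the bound over dyadic $L$ gives $\sum L_r^{4p}\lesssim m$. □

**THEOREM 3.2.** *Let $Z$ and $m=m_a\le n$ be as in Lemma 3.2, and let $s\ge\mu+2$. Suppose that some $\theta\in(0,1]$ satisfies both (3.3) and (2.2). Then, in case (ii),*

$$B^2\lesssim m^{-2p(s-\mu)}\delta(m)^{-2p(s-2)},\qquad V\lesssim m^b.$$

*Proof.* We have $\bar q_r\ge q_{k_r}$. Comparison with an integral gives

$$\sum_{k\equiv r}q_k^{2-\mu}\lesssim L_r\langle k_r\rangle^{-2p(2-\mu)},\qquad{\sum}'q_k^s\lesssim L_r(mL_r)^{-2ps}.$$

Thus $A_r\lesssim m^{2p\mu}L_r^b$. Since $b<4p$, Lemma 3.2(b) gives $V\lesssim m^b$. Since $2p(s-\mu)>2$, we also have

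$$A_r{\sum}'q_k^s\lesssim m^{-2p(s-\mu)}L_r^{2-2p(s-\mu)}\le m^{-2p(s-\mu)}.$$

It remains to bound $\Delta_r$ for $r\notin Z$. Let $l\ge1$ be least such that one of $r\pm lm$ is outside $Z$; if there is no such $l$, then $\Delta_r=0$. We have

$${\sum}'q_k\lesssim m^{-2p}l^{1-2p},\qquad{\sum}'q_k^{2-\mu}\lesssim m^{-2p(2-\mu)}l^{b-4p},\qquad q_r^{-\mu}\lesssim m^{2p\mu}.$$

Consequently,

$$\Delta_r\lesssim\langle r\rangle^{-2p(s-2)}m^{-2p(2-\mu)}l^{\max\{2,b\}-4p}.$$

By Lemma 3.2(a) and (3.3), $\langle r\rangle\gtrsim m\delta(m)l^{\theta-1}(1+\ln l)^{-\kappa}$. After this substitution, (2.2) makes the exponent of $l$ negative, so the logarithm is absorbed. The result follows from (3.1). □

## 4. Estimates of the Bias

The scheme is now arbitrary. Fix a smooth function $\psi$ supported in $[-1,1]$, with $0\le\psi\le1$ and integral 1. Let $\psi_M$ be the periodization of $M\psi(Mx)$, and put $w_M=\psi_M*w$. We call the scheme *$(N,D,\beta)$-heavy* if

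$$w_N(x)\ge DN^{2p}\quad\text{on a set of measure at least }\beta.$$

Our aim is to show that a scheme with small bias and moderate variance is heavy. All thresholds for $N$, and all terms $o(1)$, are uniform over schemes and over $n$.

For $g\in H_0$, let $y=y_g=(I-S)\mathscr Qg$. From (1.3),

$$(y,v)_1+\int y\bar v\,dw=(g,v),\qquad v\in H_1. \tag{4.1}$$

Taking $v=\phi_k$ shows that the measure $yw$ has Fourier coefficients $\hat g_k-\hat y_k/q_k$ for $k\notin Z$. Since $\hat\psi$ decreases rapidly, it follows that

$$\|\psi_M*(yw)-\psi_M*g-h_M\|\lesssim M^{p(2-\mu)}\|y\|_\mu, \tag{4.2}$$

where

$$h_M=\sum_{k\in Z}\hat\psi(k/M)\,\widehat{yw}_k\,\phi_k.$$

Taking $v=y$ in (4.1) gives

$$\int|y|^2dw\le|(g,y)|. \tag{4.3}$$

By the Cauchy–Schwarz inequality, $|\psi_N*(yw)|^2\le w_N\cdot\psi_N*(|y|^2w)$. The last factor has integral $\int|y|^2dw$. Markov's inequality and (4.3) therefore yield the following.

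**LEMMA 4.1.** *If $|\psi_N*(yw)|\ge\gamma>0$ on a set of measure at least $2\beta$, then $w_N\ge\beta\gamma^2/|(g,y)|$ on a set of measure at least $\beta$.*

**THEOREM 4.1.** *Let $Z$ be finite and $0\ne f\in H_2$. There is $\beta>0$ with the following property. For each $D$ there is $c>0$ such that, for large $N$, every scheme with $\|f-Sf\|_\mu\le cN^{-2p}$ is $(N,D,\beta)$-heavy.*

*Proof.* Write $f=\mathscr Qg$ with $0\ne g\in H_0$. The span of $\{\phi_k:k\in Z\}$ is finite-dimensional, hence closed under convergence in measure, and it does not contain $g$. So there are $\beta,\gamma>0$ such that, for every $h$ in this span, $|g+h|\ge2\gamma$ on a set of measure at least $3\beta$.

By (4.2), $\|\psi_N*(yw)-g-h_N\|\lesssim c+o(1)$. For small $c$ and large $N$, the hypothesis of Lemma 4.1 therefore holds. Also $|(g,y)|\lesssim cN^{-2p}$. The result follows on reducing $c$ according to $D$. □

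For infinite $Z$, we select $g$ so that $h_M$ is small.

**LEMMA 4.2.** *Let $s\ge\mu+2$, $r\ge1$ and $t,\gamma>0$. Let $J$ be a positive integer with $2J\le M\le M'$. Define*

$$\zeta=\sum_{k\in Z,\ |k|>M'}\Big(\frac M{|k|}\Big)^{2r},\qquad\chi=\frac{2z(M')+t^{-1}\big(a_2^\mu J^{-2p\mu}V\zeta\big)^{1/2}}J.$$

*There is $g$, with frequencies in $(J,2J]\setminus Z$ and $\|g\|\le2$, such that $|g|>\gamma$ outside a set of measure at most $4(\chi+\gamma^2)$, and $y=y_g$ satisfies*

$$\|y\|_\mu\lesssim BJ^{p(s-2)},\qquad|(g,y)|\lesssim BJ^{p(s-2-\mu)}, \tag{4.4}$$

$$\|\psi_{M_1}*(yw)-g\|\lesssim\frac J{M_1}+M^{p(2-\mu)}\|y\|_\mu+t,\qquad2\le M_1\le M. \tag{4.5}$$

*The constants may depend on $r$, but not on $J$, $M$, $M'$, $t$ or $\gamma$.*

*Proof.* Put $y_j=y_{\phi_j}$ for $j\notin Z$. Take $v=y_j$ in (1.3) and $v=T\mathbf d$ in (4.1). This gives $\widehat{T\mathbf d}_j=\sum_iw_id_i\overline{y_j(x_i)}$, and hence

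$$\frac Vn=\sum_{j\notin Z}q_j^{-\mu}\sum_iw_i^2|y_j(x_i)|^2.$$

Let $F$ be the span of the $\phi_j$ with $j\in(J,2J]\setminus Z$, with the $L^2$-norm. The map $g\mapsto(w_iy_g(x_i))_i$ from $F$ to $\mathbb C^n$ has squared Hilbert–Schmidt norm at most $a_2^\mu J^{-2p\mu}V/n$. The map

$$(c_i)\mapsto\Big((M/|k|)^r\sum_ic_i\overline{\phi_k(x_i)}\Big)_{k\in Z,\ |k|>M'}$$

from $\mathbb C^n$ to $\ell^2$ has squared Hilbert–Schmidt norm $n\zeta$. Their product $Y$ has trace norm at most $(a_2^\mu J^{-2p\mu}V\zeta)^{1/2}$.

Remove the singular directions of $Y$ with singular value greater than $t$. Also impose $\widehat{y_gw}_k=0$ for $k\in Z$, $|k|\le M'$. Since $\dim F\ge J-z(M')$, this leaves a subspace $G\subset F$ of dimension at least $(1-\chi)J$. For $g\in G$ we have $\|h_{M_1}\|\lesssim t\|g\|$, because $|\hat\psi(k/M_1)|\lesssim(M/|k|)^r$.

Let $g_a$ be an orthonormal basis of $G$, and take $g=J^{-1/2}\sum\xi_ag_a$ with independent standard complex normal $\xi_a$. Then $E\|g\|^2\le1$. The variance of $g(x)$ is at most 1, and its integral is at least $1-\chi$. It is therefore at least $1/2$ outside a set of measure at most $2\chi$. At such points, $P(|g(x)|\le\gamma)\le2\gamma^2$. The expected measure of $\{|g|\le\gamma\}$ is thus at most $2(\chi+\gamma^2)$. By Markov's inequality, some realization has both stated properties of $g$.

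The bounds (4.4) follow from $\|y\|_\mu\le B\|\mathscr Qg\|_s$ and the location of the frequencies of $g$. The bound (4.5) follows from (4.2), the estimate of $h_{M_1}$, and $\|\psi_{M_1}*g-g\|\lesssim J/M_1$. □

**THEOREM 4.2.** *Suppose $z(N)=o(N)$ and $s>\mu+2$. Given $A,D>0$, for large $N$ every scheme with $B\le AN^{-p(s-\mu)}$ and $V\le N^b$ is $(N,D,1/4)$-heavy.*

*Proof.* Fix a small $\eta>0$. Apply Lemma 4.2 with $J=\lceil\eta N\rceil$, $M=M'=N$, $r=1$, $t=\eta$ and $\gamma=1/8$. We have

$$\zeta\le\sum_{i\ge0}4^{-i}z(2^{i+1}N)=o(N),$$

so $\chi=o(1)$. Hence, for large $N$, $|g|>1/8$ on a set of measure at least $3/4$. By (4.4) and (4.5), with constants independent of $\eta$,

$$\|\psi_N*(yw)-g\|\lesssim\eta+A\eta^{p(s-2)},\qquad|(g,y)|\lesssim A\eta^{p(s-2-\mu)}N^{-2p}.$$

For small $\eta$, the first bound gives $|\psi_N*(yw)|\ge1/16$ on a set of measure at least $1/2$. Since $s>\mu+2$, Lemma 4.1 and the second bound finish the proof when $\eta$ is small enough. □

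To get the sharp exponent for $\mu>1/(2p)$, we compare $w_M$ at successive scales. This uses some standard approximation estimates. Divide $[0,1)$ into $N$ equal half-open cells $I$, and put

$$|v|_N^2=\frac1N\sum_I\sup_I|v|^2.$$

**LEMMA 4.3.** *Let $L\ge1$ and $\nu>1/(2p)$.*

(a) *A trigonometric polynomial $v$ of degree at most $LN$ satisfies $|v|_N^2\le14L\|v\|^2$.*

(b) *If $v\in H_\nu$ has only frequencies $|k|>LN$, then $|v|_N\lesssim L^{1/2-p\nu}N^{-p\nu}\|v\|_\nu$.*

(c) *For $v\in H_\nu$ there is a function $P$, polynomial of degree at most $p\nu$ on each cell, with $|v-P|_N\lesssim N^{-p\nu}\|v\|_\nu$.*

*Proof.* For (a), sum the inequality $\sup_I|v|^2\le N\int_I|v|^2+2\int_I|vv'|$ and use $\|v'\|\le2\pi LN\|v\|$. For (b), apply (a) to dyadic bands of frequencies and sum. For (c), part (b) handles the frequencies above $N$. Approximate the remaining part on each cell by its Taylor polynomial of degree $\lfloor p\nu\rfloor$, and apply (a) to its derivative of order $\lfloor p\nu\rfloor+1$. □

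**THEOREM 4.3.** *Assume the hypotheses of Theorem 2.3(a). Given $\eta,D>0$, for large $N$ every scheme with $B\le N^{-p(s_\theta-\mu)-\eta}$ and $V\le N^b$ is $(N,D,1/4)$-heavy.*

*Proof.* Fix $\epsilon>0$ with $4\epsilon\le1-\theta$ and $8ps\epsilon\le\eta$. Put $\gamma=1/\ln N$ and $\tau=N^{-2p-\eta/4}$.

For $N^{\epsilon/2}\le M\le N$, apply Lemma 4.2 with

$$J=\lceil M^{\theta+2\epsilon}\rceil,\qquad M'=M^{1+\epsilon},\qquad t=M^{-\epsilon}.$$

We have $\zeta\lesssim M^{1+\epsilon-2r\epsilon}\le N^{-b}$ for a sufficiently large fixed $r$. Thus $\chi\lesssim M^{-\epsilon}$. The definition of $s_\theta$ gives $M^{\theta(s-2)-\mu}\le N^{s_\theta-\mu-2}$, so by (4.4),

$$\|y\|_\mu\lesssim N^{-2p-3\eta/4}M^{p\mu}. \tag{4.6}$$

The right side of (4.5) is then $O(M^{-\epsilon})$ for $M_1\ge M^{1-\epsilon}$. By Chebyshev's inequality, outside a set of measure $o(1)$,

$$|g|>\gamma,\qquad\tfrac12|g|\le|\psi_{M_1}*(yw)|\le\tfrac32|g|\quad\text{for }M_1=M\text{ and }M_1=M^{1-\epsilon}. \tag{4.7}$$

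If $\mu=0$, take $M=N$. Then $|(g,y)|\lesssim N^{-2p-3\eta/4}$, and Lemma 4.1 gives the result.

Now let $\mu>1/(2p)$. We claim that, outside a set of measure $o(1)$,

$$w_M\ge\min\Big\{\frac19w_{M^{1-\epsilon}},\ \frac\gamma{12\tau}\Big\}. \tag{4.8}$$

Apply Lemma 4.3(c) to $y$, with $\nu=\mu$ and $N_1=\lceil M^{1-2\epsilon}\rceil$ cells. By (4.6),

$$|y-P|_{N_1}\lesssim N^{-2p-\eta/2}=o(\tau).$$

So $\sup_I|y-P|\le\tau$ on all but a proportion $o(1)$ of the cells. Discard the other cells. Put $h=M^{\epsilon-1}$. In each remaining cell, discard the points within $h$ of an endpoint. If the polynomial of that cell is not zero, also discard the points within $Ch$ of one of its complex roots. These last two steps remove measure $O(hN_1)=o(1)$.

Choose $C$ large in terms of $p\mu$. Factoring the polynomial shows that, for every remaining $x$ and $|x'-x|\le h$, we have $|P(x')-P(x)|\le|P(x)|/4$. Hence

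$$|y(x')-P(x)|\le\tfrac14|P(x)|+\tau.$$

Suppose also that (4.7) holds at $x$. If $|P(x)|\le4\tau$, then $|y(x')|\le6\tau$ throughout this interval, so $\gamma/2\le6\tau w_M(x)$. If $|P(x)|>4\tau$, then $|y(x')-P(x)|\le|P(x)|/2$. Since $\psi$ and $w$ are nonnegative, for both values of $M_1$,

$$\tfrac12|P(x)|w_{M_1}(x)\le|\psi_{M_1}*(yw)(x)|\le\tfrac32|P(x)|w_{M_1}(x).$$

With (4.7), this gives

$$w_M(x)\ge\frac{|g(x)|}{3|P(x)|}\ge\frac19w_{M^{1-\epsilon}}(x).$$

This proves (4.8). Although $g$ depends on $M$, it does not appear in (4.8).

If $N^{\epsilon/2}\le M\le N^\epsilon$, then (4.6) and the embedding $H_\mu\subset C[0,1]$ give $\sup|y|\le\tau$ for large $N$. In that case (4.7) yields $w_M\ge\gamma/(2\tau)$ outside a set of measure $o(1)$.

Apply (4.8) at the scales $M=N^{(1-\epsilon)^a}$, $a=0,1,\dots$, until this last range is reached. The number of steps depends only on $\epsilon$. We obtain

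$$w_N\gtrsim\gamma/\tau=N^{2p+\eta/4}/\ln N$$

outside a set of measure $o(1)$, which proves the theorem. □

## 5. Estimate of the Variance

A heavy scheme nearly reproduces, at its data points, a number of independent functions proportional to $N$. We show that it then transmits a corresponding amount of noise.

**THEOREM 5.1.** *For each $0<\beta\le1$ there are $D,c,N_0>0$ such that, for every integer $N\ge N_0$ with $z(N)\le N$, each $(N,D,\beta)$-heavy scheme satisfies $V\ge cN^b$.*

*Proof.* Use the $N$ cells of Lemma 4.3. If $w_N(x)\ge DN^{2p}$, then the cell containing $x$, or one of its two neighbors, satisfies $w(I)\ge DN^{2p-1}/3$. There are therefore at least $\beta N/3$ such cells. Let $\omega$ be the sum over them of the measures $w|_I/(Nw(I))$. Then

$$\omega([0,1))\ge\frac\beta3,\qquad\omega\le\frac{3w}{DN^{2p}},\qquad\|v\|_{L^2(\omega)}\le|v|_N. \tag{5.1}$$

Let $F$ be the span of the $\phi_j$ with $|j|\le N$ and $j\notin Z$, with the $L^2$-norm. Its dimension lies between $N$ and $3N$. Let $U:F\to L^2(\omega)$ be the restriction map. By (5.1), Lemma 4.3(a) and $|\phi_j|=1$,

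$$\|U\|^2\le14,\qquad\|U\|_{\rm HS}^2\ge\beta N/3. \tag{5.2}$$

For $v\in F$, comparing the minimizer $Sv$ with the competitor $v$ gives

$$\int|v-Sv|^2dw+\|Sv\|_1^2\le\|v\|_1^2\lesssim N^{2p}\|v\|^2. \tag{5.3}$$

Let $0<\eta<1<L$. Let $P_1$, $P_2$ and $P_3$ be the projections onto the frequencies $|k|\le\eta N$, $\eta N<|k|\le LN$ and $|k|>LN$. Write $U=U_1+U_2+U_3$, where, as elements of $L^2(\omega)$,

$$U_1v=P_1Sv,\qquad U_2v=P_2Sv,\qquad U_3v=P_3Sv+v-Sv.$$

The rank of $U_1$ is at most $2\eta N+1$. By (5.1), (5.3) and Lemma 4.3(b),

$$\|U_3\|\lesssim L^{1/2-p}+D^{-1/2}. \tag{5.4}$$

The operator $U_2$ is a product of three maps. Sampling, from $F$ to $\mathbb C^n$, has squared Hilbert–Schmidt norm at most $3nN$. The map $P_2T:\mathbb C^n\to L^2[0,1]$ has squared Hilbert–Schmidt norm $\lesssim(\eta N)^{-2p\mu}V/n$. Restriction to $L^2(\omega)$ has squared norm at most $14L$ on the range of $P_2$. Hence the trace norm satisfies

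$$\|U_2\|_{\rm tr}^2\lesssim LN(\eta N)^{-2p\mu}V. \tag{5.5}$$

Let $\Pi$ be the orthogonal projection of $L^2(\omega)$ onto the complement of the range of $U_1$. Using (5.2), we get

$$\frac{\beta N}3-14(2\eta N+1)\le\|\Pi U\|_{\rm HS}^2\le\|\Pi U\|\,\|\Pi U\|_{\rm tr}\le4\big(\|U_2\|_{\rm tr}+3N\|U_3\|\big).$$

Choose $\eta$ small and $N_0$ large, so that the left side is at least $\beta N/4$. By (5.4), choose $L$ and $D$ so large that $12\|U_3\|\le\beta/8$. Then $\|U_2\|_{\rm tr}\ge\beta N/32$, and (5.5) gives $V\ge cN^{1+2p\mu}$. □
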